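\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\M{\mathcal{M}}
\def\H{\mathcal{H}}
\def\S{\mathcal{S}}
\def\RR{\mathbb{R}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\Nor}{Nor}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Reach Conditions for Linear Encoders in Chart Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A chart autoencoder can use a linear encoder on any chart that projects with finite distortion onto a subspace of its own dimension. Schonsheck, Mahan, Klock, Cloninger and Lai state that a $d$-dimensional chart in $\RR^D$ has such a projection whenever its diameter is less than twice its reach $\tau$, with distortion of order $\sqrt{D-d}$. We give the sharp form of this result. For diameters up to $\sqrt2\,\tau$ we find the optimal distortion exactly. It does not depend on $D$ and is at most $\sqrt{d+1}$. We then show that the critical ratio of diameter to reach is $\sqrt2+\Theta(d^{-2/3})$. Below the critical scale we determine the optimal distortion up to a factor $1+o(1)$. Above it there are charts on which no linear map into $\RR^d$ is injective, so the earlier statement is false as written for every $d\ge6$. As an application, we bound the size of the decoder's hidden layers independently of $D$.
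\end{abstract}

\section{Introduction}

Many models of high-dimensional data assume that the data lie near a manifold of low dimension. Chart autoencoders \cite{SCL} represent such a manifold by several latent spaces, one for each chart of an atlas. Schonsheck, Mahan, Klock, Cloninger and Lai \cite{SMKCL} observed that the encoder of a chart can be a linear projection, provided the projection is bi-Lipschitz. Large charts keep the atlas small, while low distortion keeps the decoders small. It therefore matters how large a linearly encoded chart can be, and at what distortion.

The chart reach condition of \cite[Theorem 4.2]{SMKCL} addresses this question. It states that a connected $d$-dimensional chart $U\subset\RR^D$ with reach $\tau_U$ and $\diam U\le 2\tau_U-\delta$ projects onto some $d$-dimensional subspace with lower Lipschitz constant
\begin{equation}\label{eq:old}
\Big(1+(D-d)\frac{2\tau_U}{\delta}\Big)^{-1/2}.
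\end{equation}
This bound deteriorates with the ambient dimension. We show that the dependence on $D$ can be removed, and that the range of diameters has to be corrected. Our contributions are the following.
\begin{enumerate}
\item We prove the optimal distortion bound for the projection onto a tangent space, on the whole open ball of radius $\sqrt2\,\tau_U$. The chart may have boundary and corners, and only its own reach is used.
\item For $\diam U\le\sqrt2\,\tau_U$ we replace \eqref{eq:old} by
\[
\Big(1-\frac{d}{2(d+1)}\,\frac{(\diam U)^2}{\tau_U^2}\Big)^{1/2},
\]
which is best possible for every $D>d$.
\item We show that linear encoders are guaranteed up to $\diam U/\tau_U=\sqrt2+\Theta(d^{-2/3})$ and no further. We find the asymptotically optimal constant below this scale.
\end{enumerate}

\paragraph{Related Work}
Reach was introduced by Federer \cite{Fed}. Local estimates for tangent projections are standard in manifold learning; see \cite{AAL} for manifolds with boundary. The statistical theory of chart autoencoders in \cite{LHLL} uses charts whose size is a small fraction of the reach. Sharp bounds on geodesic distance and on the variation of tangent spaces are due to Boissonnat, Lieutier and Wintraecken \cite{BLW}.

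The closest result to our Theorem \ref{thm:tangent} is that of Lieutier and Wintraecken \cite[Theorem 1]{LW}. They show that within distance $\sqrt2\,\tau$ of a point, a manifold \emph{without boundary} of reach $\tau$ is a graph over the tangent ball of radius $\tau$. Since that ball is convex, the bound on tangent variation then controls all secants. A chart with boundary need not project onto a convex set, and its reach says nothing about the manifold outside it. We control secants instead by a two-point maximum principle, a method familiar from geometric analysis \cite{Bre}.

Our second ingredient bounds the radius of a chart in terms of its diameter. Up to $\diam U=\sqrt2\,\tau_U$ this is a version of Jung's theorem. Analogues under upper curvature bounds appear in \cite{LS,BL}, and Brahme and Ott \cite{BO} apply Jung's theorem in tangent spaces of manifolds with positive reach. Lemma \ref{lem:bary} reformulates known estimates for convex hulls of subsets of a set with positive reach \cite{ALS,KSCRW}. Jung's bound becomes void when $\diam U/\tau_U$ exceeds $\sqrt2$ by order $1/d$. To my knowledge, the estimates beyond that point, the matching examples and the exponent $2/3$ are new.

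\section{Description of the Problem}

Let $1\le d<D$, and let $\M\subset\RR^D$ be a $d$-dimensional $C^2$ submanifold without boundary, not necessarily closed. The reach $\tau_U$ of a closed set $U$ is the supremum of the radii $r$ such that every point at distance less than $r$ from $U$ has a unique nearest point in $U$.

\begin{definition}
A \textbf{chart} is a nonempty compact set $U\subset\M$ of positive reach that is the closure of its interior in $\M$. Its \textbf{excess} and its \textbf{encoding constant} are
\[
\epsilon(U)=\frac{(\diam U)^2}{2\tau_U^2}-1,
\qquad
\Lambda(U)=\sup_{\dim\H=d}\ \inf_{x\ne y\in U}\frac{\|\pi_\H(x-y)\|}{\|x-y\|},
\]
where $\pi_\H$ is the orthogonal projection onto the subspace $\H$.
\end{definition}

Reach is defined for closed sets, so open charts are treated through their closures. Nothing is assumed about the reach of $\M$ or of $\partial U$. Restricting to orthogonal projections loses nothing: a linear map $L:\RR^D\to\RR^d$ of norm at most one satisfies $\|Lv\|\le\|\pi_\H v\|$ for any $\H\supset(\ker L)^\perp$.

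\paragraph{Worst-Case Distortion}
The best guarantee available from diameter and reach is
\[
\Lambda_{d,D}(\epsilon)=\inf\{\Lambda(U): U\subset\RR^D\text{ is a $d$-dimensional chart with }\epsilon(U)\le\epsilon\}.
\]
The hypothesis of \cite[Theorem 4.2]{SMKCL} is $\epsilon(U)<1$. The value $\epsilon=0$ corresponds to $\diam U=\sqrt2\,\tau_U$.

\section{Theoretical Analysis}

\paragraph{Low Complexity Encoder}
All our encoders are tangent projections. Write $\pi_p$ for the orthogonal projection onto $T_p\M$.

\begin{theorem}\label{thm:tangent}
Let $U$ be a chart and let $0<\tau\le\tau_U$ be finite. For all $p,x,y\in U$,
\[
\|\pi_p(x-y)\|\ \ge\ \Big(1-\frac{\max\{\|x-p\|,\|y-p\|\}^2}{2\tau^2}\Big)\|x-y\|.
\]
\end{theorem}

\begin{proof}
See Appendix \ref{app:tangent}.
\end{proof}

On a sphere of radius $\tau$, short secants along the meridians through $p$ show that the constant cannot be improved.

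\paragraph{Chart Reach Condition}
Call $p\in U$ a \emph{center} of $U$ if it minimizes $\max_{x\in U}\|x-p\|$ among points of $U$. Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold for all $D>d\ge1$.
\begin{enumerate}
\item If $-1<\epsilon<1/d$, then
\[
\Lambda_{d,D}(\epsilon)\ge\sqrt{\frac{1-d\epsilon}{d+1}},
\]
with equality when $\epsilon\le0$.
\item If $0<\epsilon<1$, then
\[
\frac{1-C\big(d^{-1/4}+d^{1/2}\epsilon^{3/4}\big)}{\sqrt{d+d^2\epsilon}}\ \le\ \Lambda_{d,D}(\epsilon)\ \le\ \frac1{\sqrt{d+d^2\epsilon}}.
\]
\item If $-1<\epsilon\le(2d)^{-2/3}$, then $\Lambda_{d,D}(\epsilon)>0$. If $d\ge6$, there is a chart $U\subset\S^d\subset\RR^D$ with connected interior and
\[
\epsilon(U)\le3.1\,d^{-2/3}<1
\]
such that no linear map $\RR^D\to\RR^d$ is injective on the interior of $U$.
\end{enumerate}
Each lower bound is achieved by $\pi_p$, for any center $p$ of the chart.
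\end{theorem}

\begin{proof}
See Appendix \ref{app:lower} for the lower bounds and Appendix \ref{app:upper} for the examples.
\end{proof}

Part 2 gives $\Lambda_{d,D}(\epsilon)\sim(d+d^2\epsilon)^{-1/2}$ as $d\to\infty$ with $0<\epsilon=o(d^{-2/3})$. Part 3 places the critical value of $\diam U/\tau_U=\sqrt{2(1+\epsilon(U))}$ at $\sqrt2+\Theta(d^{-2/3})$. For curves, part 1 covers the entire range $\diam U<2\tau_U$.

\paragraph{Example 1}
The positive orthant of $\S^d$ has reach $1$ and diameter $\sqrt2$. It is the extremal chart in part 1 for $\epsilon=0$, and its encoding constant is $(d+1)^{-1/2}$. For $D=d+1$, formula \eqref{eq:old} would give $(3+\sqrt2)^{-1/2}$, which is too large once $d\ge4$. So some dependence on $d$ is necessary, while dependence on $D$ is not.

\paragraph{Example 2}
Inscribe a regular simplex in the equator of $\S^d$. Take the cone through it with apex at depth $\kappa$ below the center of the sphere, and intersect this cone with the sphere. The faces of the resulting chart bow towards the north pole. This lowers the reach by $O(\kappa^2)$, but it keeps the diameter within $O(1/(d\kappa))$ of $\sqrt2$ when $d^{-1/2}\ll\kappa<1$. The two errors balance at $\kappa=d^{-1/3}$. After the vertices are lowered slightly, the chart crosses every great hypersphere, so every projection folds it. This is the chart in part 3. For $d\ge6$ it satisfies the hypothesis of \cite[Theorem 4.2]{SMKCL} but not the conclusion.

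\paragraph{Decoder Complexity}
The decoder constructed in \cite[Theorem 4.4]{SMKCL} uses a grid whose size is proportional to the $d$-th power of the distortion. With \eqref{eq:old}, this introduces a factor $(D-d)^{d/2}$. Theorem \ref{thm:main} removes that factor.

\begin{corollary}\label{cor:decoder}
Let $U$ be a chart with $\epsilon(U)\le(2d)^{-2/3}$ and center $p$, and let $\eta>0$. There is a ReLU network $\hat D:T_p\M\to\RR^D$ with $\|\hat D(\pi_px)-x\|\le\eta$ for all $x\in U$. It has $O(\log(d+1))$ hidden layers and $O(dN)$ hidden units, followed by a $D\times N$ matrix, where
\[
N\le\Big(2+\frac{\sqrt d\,\diam U}{\sigma\eta}\Big)^d .
\]
Here $\sigma>0$ depends only on $d$. If $\diam U\le\sqrt2\,\tau_U$, one may take $\sigma=(d+1)^{-1/2}$.
\end{corollary}

\begin{proof}
See Appendix \ref{app:decoder}.
\end{proof}

\section{Conclusion}

Up to a diameter of $(\sqrt2+\Theta(d^{-2/3}))\tau_U$, a single tangent projection encodes a chart with distortion independent of the ambient dimension. Beyond that size a linear encoder may not exist. Two questions remain open. The critical excess is located only between $0.62\,d^{-2/3}$ and $3.1\,d^{-2/3}$. For $2\le d\le5$, we have not decided whether $\diam U<2\tau_U$ guarantees a bi-Lipschitz linear encoder.

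\appendix
\section{Proofs}

\subsection{Preliminaries}

Write $\Tan(x)$ for the tangent cone of $U$ at $x$, and $\Nor(x)$ for its polar cone. We use three published facts.
\begin{itemize}
\item[(F1)] \cite[Theorem 4.8(12)]{Fed} If $\tau_U>0$, then $\Tan(x)$ and $\Nor(x)$ are mutually polar closed convex cones. Moreover $\dist(x+ta,U)=o(t)$ as $t\downarrow0$ for every $a\in\Tan(x)$.
\item[(F2)] \cite[Theorem 4.18]{Fed} A closed set $U$ has reach at least $\tau$ if and only if $\dist(z-x,\Tan(x))\le\|z-x\|^2/(2\tau)$ for all $x,z\in U$.
\item[(F3)] \cite[Theorem 1]{BLW} If $\tau_U\ge1$, $x,z\in U$ and $\|x-z\|<2$, then the length metric of $U$ satisfies $d_U(x,z)\le2\arcsin(\|x-z\|/2)$.
\end{itemize}
We also use separation in the following form. If a compact convex set misses a closed convex cone, then some vector of the polar cone has positive inner product with every point of the set.

Until Appendix \ref{app:upper}, $U$ is a chart with $\tau_U\ge1$. By (F2),
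\begin{equation}\label{eq:fed}
\ip{\nu}{z-x}\le\tfrac12\|\nu\|\,\|z-x\|^2\qquad(x,z\in U,\ \nu\in\Nor(x)).
\end{equation}
Define $q(x,z)=1-\tfrac12\|x-z\|^2$. On the unit sphere this is the inner product. For a finitely supported nonnegative measure $\mu$ on $U$, put
\[
F_\mu(z)=\int q(x,z)\,d\mu(x),\qquad Q_\mu=\int F_\mu\,d\mu .
\]

\begin{lemma}\label{lem:bary}
\textup{(a)} Let $\mu$ be a probability measure with mean $c$, and let $p\in U$ satisfy $c-p\in\Nor(p)$. Then $F_\mu(z)\le F_\mu(p)\,q(p,z)$ for all $z\in U$.

\textup{(b)} For any $\mu\ne0$, the number $M=\max_UF_\mu$ satisfies $M^2\ge Q_\mu$. If $Q_\mu>0$, then $M>0$.
\end{lemma}

\begin{proof}
(a) Let $t=\|c-p\|$. Apply \eqref{eq:fed} at $p$ with $\nu=c-p$, and integrate over $z$ with respect to $\mu$. This gives $t^2\le t(1-F_\mu(p))$. Hence $1-t\ge F_\mu(p)$, which is also true when $t=0$. Using \eqref{eq:fed} again,
\[
F_\mu(z)=F_\mu(p)+\ip{c-p}{z-p}-\tfrac12\|z-p\|^2\le F_\mu(p)-(1-t)(1-q(p,z))\le F_\mu(p)\,q(p,z).
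\]

(b) By homogeneity, assume $\mu$ is a probability measure. A maximizer $p$ of $F_\mu$ is a nearest point to $c$, so $c-p\in\Nor(p)$. Integrating (a) gives $Q_\mu\le M^2$. Also $Q_\mu\le M$, because $Q_\mu$ is an average of $F_\mu$.
\end{proof}

The next lemma is the tangent variation bound of \cite{BLW}, adapted to charts.

\begin{lemma}\label{lem:var}
If $p,x\in U$ and $q(p,x)>0$, then every unit vector $e\in T_x\M$ makes an angle of at most $\arccos q(p,x)$ with $T_p\M$.
\end{lemma}

\begin{proof}
At an interior point of $U$, the cone $\Nor$ is the normal space of $\M$. There \eqref{eq:fed} shows that the second fundamental form satisfies $\|\mathrm{II}(a,a)\|\le\|a\|^2$. By continuity this holds on all of $U$, and polarization gives $\|\mathrm{II}(a,b)\|\le\|a\|\|b\|$.

By (F3) there is a unit speed path $\gamma$ in $U$ from $x$ to $p$ of length at most $\arccos q(p,x)$. Transport $e$ in parallel in $\M$ along $\gamma$. Then $e'=\mathrm{II}(\gamma',e)$ almost everywhere. So $e$ moves on the unit sphere at speed at most one, and it ends in $T_p\M$.
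\end{proof}

\subsection{Proof of Theorem \ref{thm:tangent}}\label{app:tangent}

Scale so that $\tau=1$. For $v\ne0$ let $\phi(v)=\arcsin(\|\pi_pv\|/\|v\|)$. For $x,y\in U$ let
\[
\rho(x,y)=\arccos\max\{0,\min\{q(p,x),q(p,y)\}\}.
\]
We must show that $\phi(x-y)+\rho(x,y)\ge\pi/2$ whenever $x\ne y$. Suppose not. Then for some $\eta>0$ the function
\[
G(x,y)=\phi(x-y)+(1+\eta)\rho(x,y)
\]
has infimum less than $\pi/2$ over pairs of distinct points of $U$.

\paragraph{Step 1: The infimum is attained.}
Take a convergent minimizing sequence, and suppose both points tend to the same $x$. Then $\rho(x,x)<\pi/2$. Along a subsequence, the unit secants converge to some $e\in T_x\M$. Lemma \ref{lem:var} gives $\phi(e)\ge\pi/2-\rho(x,x)$, a contradiction.

So $G$ has a minimizer $(x,y)$ with $x\ne y$. Put $\ell=\|x-y\|$, $\rho=\rho(x,y)\in(0,\pi/2)$ and $\sigma=\cos\rho$. Call $x$ \emph{active} if $q(p,x)=\sigma$, and likewise $y$.

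\paragraph{Step 2: First-order conditions.}
Let $v=x-y$, and note that $\phi(v)<\pi/2$. The one-sided derivative of $\phi$ at $v$ in a direction $a$ has the form
\[
\ell^{-1}\max_{\omega\in\Omega}\ip\omega a,
\]
where $\Omega$ is a compact convex subset of the unit ball of $v^\perp$. Indeed, if $\pi_pv\ne0$, then $\phi$ is smooth at $v$ and $\Omega$ consists of the unit vector $\ell\,\nabla\phi(v)$. If $\pi_pv=0$, then $\Omega$ is the unit ball of $T_p\M$.

Set $\lambda=(1+\eta)\ell/\sin\rho$. Let $\mathcal C$ be the compact convex set of pairs
\[
(\nu_x,\nu_y)=\big(-\omega+\lambda_1(p-x),\ \omega+\lambda_2(p-y)\big),
\]
where $\omega\in\Omega$, $\lambda_1,\lambda_2\ge0$, $\lambda_1+\lambda_2=\lambda$, and the multiplier of an inactive point is zero. The function $G$ is Lipschitz near $(x,y)$. Its one-sided derivative in the direction $(a,b)$ is
\[
-\ell^{-1}\min_{\mathcal C}\big(\ip{\nu_x}a+\ip{\nu_y}b\big).
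\]
By (F1) and minimality, this is nonnegative on $\Tan(x)\times\Tan(y)$. By separation, $\mathcal C$ contains a pair with $\nu_x\in\Nor(x)$ and $\nu_y\in\Nor(y)$. Fix such a pair.

\paragraph{Step 3: The numbers $\alpha=\|\nu_x\|-\lambda_1$ and $\beta=\|\nu_y\|-\lambda_2$ lie in $[0,1]$.}
By symmetry it suffices to treat $\alpha$. If $\lambda_1=0$, then $\alpha=\|\omega\|$. Otherwise $\|p-x\|^2=2(1-\sigma)\ge\|p-y\|^2$. Since $\omega\perp x-y$,
\[
\ip{\nu_x}{y-x}=\lambda_1\ip{p-x}{y-x}\ge\tfrac12\lambda_1\ell^2 .
\]
Now \eqref{eq:fed} with $z=y$ gives $\alpha\ge0$. With $z=p$ it gives $\ip{\nu_x}{p-x}\le(\alpha+\lambda_1)(1-\sigma)$. Therefore
\[
1\ge\|\nu_x-\lambda_1(p-x)\|^2\ge(\alpha+\lambda_1)^2-2\lambda_1\alpha(1-\sigma)\ge\alpha^2 .
\]

\paragraph{Step 4: Contradiction.}
For $z\in U$, add the inequalities \eqref{eq:fed} for $\nu_x$ and $\nu_y$. The terms containing $\omega$ sum to $\ip\omega{x-y}=0$. We also have
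\[
\lambda_1\ip{p-x}{z-x}=\lambda_1\big(q(p,z)-\sigma+\tfrac12\|z-x\|^2\big),
\]
and similarly for $y$. The result is
\[
\lambda\,q(p,z)+\alpha\,q(x,z)+\beta\,q(y,z)\le\lambda\sigma+\alpha+\beta\qquad(z\in U).
\]
The left side is $F_\mu(z)$ for $\mu=\lambda\delta_p+\alpha\delta_x+\beta\delta_y$, and it is positive at $z=p$. Lemma \ref{lem:bary}(b) then gives
\[
(\lambda\sigma+\alpha+\beta)^2\ge Q_\mu\ge\lambda^2+2\lambda\sigma(\alpha+\beta)+(\alpha+\beta)^2-\alpha\beta\ell^2 .
\]
Thus $\lambda^2\sin^2\rho\le\alpha\beta\ell^2\le\ell^2$. This contradicts $\lambda\sin\rho=(1+\eta)\ell$. \qed

\subsection{Proof of Theorem \ref{thm:main}: Lower Bounds}\label{app:lower}

Let $\epsilon(U)\le\epsilon<1$. Scale so that $(\diam U)^2=2(1+\epsilon)$. Then $\tau_U\ge1$ and $q\ge-\epsilon$ on $U\times U$. For a nonempty compact set $Y\subset U$, define
\[
\sigma(Y)=\max_{p\in U}\min_{y\in Y}q(p,y).
\]
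By Theorem \ref{thm:tangent}, the projection at a center of $U$ has lower Lipschitz constant at least $\sigma(U)$. It remains to bound $\sigma(U)$ from below.

\begin{lemma}\label{lem:center}
Let $p$ attain $\sigma=\sigma(Y)$. There is a probability measure $\mu=\sum_{i=0}^d\mu_i\delta_{x_i}$ on $Y$ such that $q(p,x_i)=\sigma$ for all $i$, and whose mean $c$ satisfies $c-p\in\Nor(p)$. In particular, $F_\mu(z)\le\sigma\,q(p,z)$ on $U$.
\end{lemma}

\begin{proof}
Let $Y_0=\{y\in Y:q(p,y)=\sigma\}$. Suppose $\conv Y_0-p$ misses $\Nor(p)$. Then some $a\in\Tan(p)$ has $\min_{y\in Y_0}\ip a{y-p}>0$. This minimum is the one-sided derivative of $\min_{y\in Y}q(\cdot,y)$ at $p$ in the direction $a$. By (F1), this contradicts the choice of $p$.

Since $\Tan(p)\subset T_p\M$, whether a vector lies in $\Nor(p)$ depends only on its image under $\pi_p$. Carath\'eodory's theorem in $T_p\M$ therefore reduces the number of points to $d+1$. The last claim is Lemma \ref{lem:bary}(a).
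\end{proof}

The idea is to test this inequality at the point best adapted to a \emph{subfamily} of the $x_i$. For $A\subset\{0,\dots,d\}$ with $W_A=\sum_{i\in A}\mu_i>0$, let $z_A\in U$ maximize $\sum_{i\in A}\mu_iq(x_i,\cdot)$, and let $M_A$ be the maximum. Lemma \ref{lem:bary}(b) and $q\ge-\epsilon$ give
\begin{equation}\label{eq:blocklow}
M_A^2\ge(1+\epsilon)\sum_{i\in A}\mu_i^2-\epsilon W_A^2,
\end{equation}
and $M_A>0$ when the right side is positive. Lemma \ref{lem:center} and $q\ge-\epsilon$ give
\begin{equation}\label{eq:blockup}
M_A\le\sigma\,q(p,z_A)+\epsilon(1-W_A).
\end{equation}

\paragraph{Parts 1 and 3.}
For an integer $1\le s\le d+1$, put $g(s)=s(1+\epsilon)-s^2\epsilon$. When $g(s)>0$, define
\[
B_s=\frac{\sqrt{g(s)}-(d+1-s)\epsilon}{d+1}.
\]
Suppose that $B_s>0$, and that either $\epsilon\ge0$ or $s=d+1$. We claim that $\sigma(U)\ge B_s$.

First let $Y$ satisfy $\sigma(Y)\ge0$, and let $A$ index the $s$ largest weights. Then $W_A\ge s/(d+1)$ and $\sum_{i\in A}\mu_i^2\ge W_A^2/s$. By \eqref{eq:blocklow} and \eqref{eq:blockup},
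\[
\sigma(Y)\ge W_A\frac{\sqrt{g(s)}}{s}-\epsilon(1-W_A)\ge B_s .
\]
So $\sigma(Y)$ never lies in $[0,B_s)$.

Now fix $y_0\in U$ and let $Y_t=\{y\in U:d_U(y_0,y)\le t\}$. By (F3) these sets are compact and $Y_\pi=U$. They vary continuously in the Hausdorff distance, because $d_U$ is a length metric. Hence $\sigma(Y_t)$ is continuous in $t$, and it equals $1$ at $t=0$. This proves the claim.

If $\epsilon<1/d$, take $s=d+1$. Then $B_s=\sqrt{(1-d\epsilon)/(d+1)}$, which is the lower bound in part 1.

If $1/d\le\epsilon\le(2d)^{-2/3}$, let $s$ be an integer nearest to $(1+\epsilon)/(2\epsilon)\in[1,(d+1)/2]$. Then
\[
g(s)\ge\frac{(1+\epsilon)^2}{4\epsilon}-\frac\epsilon4>\frac1{4\epsilon},
\qquad\text{so}\qquad
(d+1)B_s>\frac1{2\sqrt\epsilon}-d\epsilon\ge0 .
\]
Together with part 1, this proves the first statement of part 3.

\paragraph{Part 2.}
Put
\[
r=\sqrt{\epsilon+1/d},\qquad \zeta=\sqrt{dr^3}\le d^{-1/4}+d^{1/2}\epsilon^{3/4}.
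\]
We show that $\sigma=\sigma(U)\ge(1-O(\zeta))/(dr)$ when $\zeta$ is below a small absolute constant. This suffices, since otherwise the asserted bound is negative for large $C$. All implied constants are absolute.

We have $1/d\le\zeta^4$, $r\le\zeta^2$ and $\epsilon\le r^2\le(2d)^{-2/3}$. So $\sigma>0$ by part 3. We may assume $\sigma\le1/(dr)\le r$. Take $p,\mu,c$ from Lemma \ref{lem:center} with $Y=U$, and put $m=\sum_i\mu_i^2\ge1/(d+1)$. Then $Q_\mu\ge m-\epsilon$.

\emph{Choice of origin.} Let $t=\|c-p\|$ and $\sigma'=1-t$. Expanding the square gives
\[
t^2=1-2\sigma+Q_\mu\ge1-3r>0 .
\]
The proof of Lemma \ref{lem:bary} gives $\sigma'\ge\sigma$. Thus $\sigma\le\sigma'\le1-t^2\le3r$. Move the origin to $p+(c-p)/t$. Then $\|p\|=1$ and $c=\sigma'p$, and \eqref{eq:fed} with the normal $-p$ says that $\|z\|\ge1$ on $U$.

For a probability measure $\nu$ on $U$ with mean $c_\nu$, define $k_\nu\ge0$ by $k_\nu^2=\int(\|x\|^2-1)\,d\nu$. Then
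\[
F_\nu(z)=\ip{c_\nu}z-\tfrac12k_\nu^2-\tfrac12(\|z\|^2-1),\qquad Q_\nu=\|c_\nu\|^2-k_\nu^2 .
\]
For $k=k_\mu$ these identities give
\begin{equation}\label{eq:k}
\sigma'=\sigma+\tfrac12k^2,\qquad k^2\le\sigma'^2+\epsilon-m\le10r^2 .
\end{equation}
We also have
\begin{equation}\label{eq:radial}
F_\nu(z)\le\ip{c_\nu}{z/\|z\|}\qquad(z\in U).
\end{equation}
To see this, call the right side $\alpha$. If $\alpha\ge1$, use $q\le1$. Otherwise $F_\nu(z)\le\alpha\|z\|-(\|z\|-1)\le\alpha$.

\emph{One block.} Fix $A$ with $W_A>0$, and let $\nu=W_A^{-1}\sum_{i\in A}\mu_i\delta_{x_i}$. Write
\[
k_A=k_\nu,\qquad u=z_A/\|z_A\|,\qquad \alpha=\ip{c_\nu}u,\qquad M=M_A/W_A .
\]
Then $M\ge F_\nu(p)=\sigma>0$ and $q(p,z_A)\ge\sigma>0$. Applying \eqref{eq:radial} to $\nu$ and to $\delta_p$ gives $M\le\alpha$ and $q(p,z_A)\le\ip pu$. By Lemma \ref{lem:bary}(b),
\[
\|c_\nu-\alpha u\|^2=\|c_\nu\|^2-\alpha^2\le\|c_\nu\|^2-Q_\nu=k_A^2 .
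\]
Therefore
\[
M\,q(p,z_A)\le\ip{\alpha u}p\le\ip{c_\nu}p+k_A=\sigma+\tfrac12k_A^2+k_A .
\]
Multiplying \eqref{eq:blockup} by $M_A=W_AM$ now yields
\begin{equation}\label{eq:oneblock}
M_A^2\le\sigma W_A\big(\sigma+\tfrac12k_A^2+k_A\big)+\epsilon M_A .
\end{equation}

\emph{Summing over blocks.} Let $J=\lceil1/r\rceil\le2/r$. Assign the indices independently and uniformly to $J$ blocks. The expected value of $\sum_AW_A^2$ is at most $m+1/J$, so fix a partition that meets this bound. Discard blocks of weight zero, and put $S=\sum_AM_A^2$. By \eqref{eq:blocklow},
\[
S\ge m-\frac{\epsilon}{J}\ge m-r^3\ge\frac{1-O(\zeta^2)}{d}.
\]
We have $\sum_AW_Ak_A^2=k^2$, and hence $\sum_AW_Ak_A\le k$. Summing \eqref{eq:oneblock} gives
\[
S\le\sigma(\sigma'+k)+\epsilon\sqrt{JS}.
\]
Since $\epsilon^2J\le2r^3=2\zeta^2/d$, the last term is $O(\zeta)S$. So there is a number $m'=(1-O(\zeta))/d$ with
\[
0<m'\le\min\{m,1/d\}\qquad\text{and}\qquad m'\le\sigma'(\sigma'+k).
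\]
If $\sigma'^2<m'$, then \eqref{eq:k} gives
\[
(m'-\sigma'^2)^2\le\sigma'^2k^2\le\sigma'^2(\sigma'^2+\epsilon-m').
\]
This simplifies to $m'^2\le\sigma'^2(m'+\epsilon)$, which also holds if $\sigma'^2\ge m'$. Hence $\sigma'\ge m'/r$. Finally,
\[
\sigma=\sigma'-\tfrac12k^2\ge\frac{m'}{r}-5r^2=\frac{1-O(\zeta)}{dr},
\]
and $dr=\sqrt{d+d^2\epsilon}$. \qed

\subsection{Proof of Theorem \ref{thm:main}: Examples}\label{app:upper}

Write points of $\S^d\subset\RR^d\times\RR\subset\RR^D$ as $(w,b)$. Let $T\subset\RR^d$ be a regular simplex centered at $0$ with unit vertices $e_0,\dots,e_d$. Any two points of $T$ have inner product at least $-1/d$. For $0\le\kappa<1$ and $-\kappa<h<1$, define
\[
U_{\kappa,h}=\Big\{(w,b)\in\S^d:\ b\ge-\kappa,\ \ w\in\sqrt{1-h^2}\,\frac{b+\kappa}{h+\kappa}\,T\Big\}.
\]
This is the intersection of $\S^d$ with the convex cone that has apex $a=(0,-\kappa)$ and is spanned by the vertices $v_i=(\sqrt{1-h^2}\,e_i,h)$. The apex lies inside the sphere. So radial projection from $a$ maps the simplex $\conv\{v_i\}$ homeomorphically onto $U_{\kappa,h}$. In particular, $U_{\kappa,h}$ is the closure of its interior, and this interior is connected. The function $\sqrt{1-b^2}/(b+\kappa)$ decreases on $(-\kappa,1]$, so $b\ge h$ on $U_{\kappa,h}$.

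\begin{lemma}\label{lem:example}
Let $U=U_{\kappa,h}$ and $\theta=\dfrac{1-h^2}{d(h+\kappa)^2}$. Assume $\theta(1+\kappa)\le1$. Then $U$ is a chart, and
\[
1+\epsilon(U)\le(1+\gamma)\Big(1+\frac{\kappa^2}{(1+\kappa h)^2}\Big),
\]
where
\[
\gamma=\max\Big\{\frac{1-h^2}d-h^2,\ \ \frac{(1-h^2)(1+\kappa)}{d(h+\kappa)}-h\Big\}.
\]
If $h>0$, then $\Lambda(U)\le h$. If $h<0$, then no linear map $\RR^D\to\RR^d$ is injective on the interior of $U$.
\end{lemma}

\begin{proof}
\emph{Reach.} Let $x=(w,b)$ and $y$ be points of $U$. Project the segment $[x,y]$ radially from $a$ to the sphere. This gives a smooth curve in $U$ with initial velocity $y-x+\beta(x-a)\in\Tan(x)$ for some $\beta\in\RR$. The velocity is orthogonal to $x$, so
\[
\beta=\frac{\|y-x\|^2}{2\ip{x-a}x}.
\]
By (F2), $\tau_U^{-2}$ is at most the maximum over $U$ of
\[
\frac{\|x-a\|^2}{\ip{x-a}x^2}=1+\frac{\kappa^2(1-b^2)}{(1+\kappa b)^2}\le1+\frac{\kappa^2}{(1+\kappa h)^2}.
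\]

\emph{Diameter.} Points $x,y\in U$ at heights $b,b'\in[h,1]$ satisfy
\[
\ip xy\ge bb'-\theta(b+\kappa)(b'+\kappa).
\]
The right side is symmetric and affine in each variable, so its minimum is at a corner of $[h,1]^2$. Since $\theta(1+\kappa)\le1$, its value at $(1,1)$ is at least its value at $(h,1)$. The smaller of its values at $(h,h)$ and $(h,1)$ is $-\gamma$. Thus $(\diam U)^2\le2(1+\gamma)$.

\emph{Projections.} Any linear map of rank at most $d$ annihilates some unit vector $n\in\RR^{d+1}$.

Suppose $h>0$, and let the map be $\pi_\H$. At each $x\in U$ there is a unit tangent vector at distance $|\ip nx|$ from the line $\RR n$. At interior points it is a limit of unit secants of $U$. So the lower Lipschitz constant of $\pi_\H$ is at most $\min_{x\in U}|\ip nx|$. If this minimum is nonzero, then $\ip nx$ has constant sign on $U$. The average of the vertices $v_i$ is $(0,h)$, so the minimum is at most $h$.

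Suppose $h<0$. The origin is interior to the convex hull of the $v_i$ and the pole $(0,1)\in U$. So $\ip nx$ takes both signs on the interior of $U$, and it vanishes at some interior point $x$. For small $t>0$, the two interior points $x\cos t\pm n\sin t$ have the same image.
\end{proof}

\paragraph{Part 1.}
For $-1<\epsilon\le0$, take $\kappa=0$ and $h=\sqrt{(1-d\epsilon)/(d+1)}$. Then $\theta\le1$ and $\gamma=\max\{\epsilon,\epsilon/h\}=\epsilon$. Hence $\epsilon(U)\le\epsilon$ and $\Lambda(U)\le h$.

\paragraph{Part 2.}
With $r=\sqrt{\epsilon+1/d}$, take $h=1/(dr)$ and $\kappa=\epsilon/r$. Both lie in $(0,1)$, and $h+\kappa=r$. We have $\theta\le1/(1+d\epsilon)$ and $\kappa\le d\epsilon$, so Lemma \ref{lem:example} applies. The two entries defining $\gamma$ are at most
\[
1/d-h^2=\kappa h\qquad\text{and}\qquad(1+\kappa)h-h=\kappa h .
\]
Therefore $1+\epsilon(U)\le1+\kappa h+\kappa^2=1+\epsilon$, and $\Lambda(U)\le h=(d+d^2\epsilon)^{-1/2}$.

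\paragraph{Part 3.}
For $d\ge6$, take $\kappa=d^{-1/3}<0.551$. At $h=0$ we have $\theta=\kappa$, so $\theta(1+\kappa)<1$. Also $\gamma=\kappa^2+\kappa^3$. The bound of Lemma \ref{lem:example} reads
\[
\epsilon(U)\le\kappa^2(2+\kappa+\kappa^2+\kappa^3)<3.1\,d^{-2/3}<1 .
\]
Both $\theta$ and this bound are continuous in $h$. So the strict inequalities persist for small $h<0$, and the last statement of Lemma \ref{lem:example} completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:decoder}}\label{app:decoder}

The construction is standard piecewise linear interpolation, as in \cite{Yar}; only the constant is new. Let $\sigma$ be the lower bound given by Theorem \ref{thm:main}, and identify $T_p\M$ with $\RR^d$. By Kirszbraun's theorem, the inverse of $\pi_p|_U$ extends to a $\sigma^{-1}$-Lipschitz map $f:\RR^d\to\RR^D$.

The set $\pi_p(U)$ lies in a cube of side $\diam U$. Cover this cube by a grid of mesh $\sigma\eta/\sqrt d$; the number $N$ of nodes satisfies the stated bound. Interpolate $f$ linearly on the Freudenthal triangulation of the grid. Each simplex has diameter $\sigma\eta$, so the error is at most $\eta$.

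The nodal basis functions are translates and dilates of
\[
\big(1-\max\{0,z_1,\dots,z_d\}+\min\{0,z_1,\dots,z_d\}\big)_+ .
\]
Each is computed exactly by $O(d)$ ReLU units in $O(\log(d+1))$ layers, using binary trees for the maximum and minimum. The columns of the output matrix are the values of $f$ at the nodes. \qed

\end{document}
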